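\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\trans}[1]{\xrightarrow{#1}}

\title{The size of minimal feature transition systems\\ with few silent steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature transition system (FTS) describes all products of a software product line in one model. We determine how large this model has to be in the worst case, counting states and transitions but not the length of feature expressions. Consider $K$ products with at most $n$ states each, two actions and out-degree at most two, with no silent steps in the products or in the FTS. Then $n\cdot\min\{K,4^{\sqrt{\log n}}\}$ transitions are necessary and sufficient, up to polylogarithmic factors, for every equivalence between strong bisimilarity and trace equivalence. For $d$ actions, out-degree~$d$, and at most $h$ consecutive silent steps in the FTS, the term $4^{\sqrt{\log n}}$ becomes $4^{\sqrt{\log n\log d/(h+1)}}$, for every equivalence between branching bisimilarity and trace equivalence. We prove this, and determine the trade-off between states and transitions, up to a factor $(d\log n)^{O(1)}$. The upper bound comes from a polynomial-time algorithm that splits states and outputs feature expressions as circuits. In contrast, minimization modulo coherent branching feature bisimulation can leave $\Omega(n^2/\log^3 n)$ transitions.
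\end{abstract}

\section{Introduction}
\label{sec-intro}

Family-based verification of a software product line rests on the expectation that one model of all products is much smaller than the separate models taken together. The standard model is the feature transition system (FTS)~\cite{CHSLR10}. Each of its transitions carries a feature expression, and the labeled transition system (LTS) of a product consists of the transitions whose expression the product satisfies. Verification only needs the products up to a behavioral equivalence, so one may first replace an FTS by a smaller equivalent one. We ask how small it can be made.

Belder, ter Beek \& de Vink~\cite{BBV15} introduced branching feature bisimulation for this purpose. They observed that an FTS with the fewest states need not have the fewest transitions, because the equivalence allows behavior to be distributed over the states differently for different products. They then restricted attention to coherent bisimulations, which limit this freedom, and to the number of states. This leaves open how many transitions a minimal FTS has, how the two measures of size trade off, and what is lost by coherence.

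We answer these questions in the worst case, for products of small out-degree and FTS with few consecutive silent steps. As in~\cite{BBV15}, size refers to states and transitions, and the length of feature expressions is not counted. Logarithms are to base~$2$ unless indicated.

Take $K$ products without silent steps, each with at most $n$ states and at most $d$ transitions per state, over $d\geqslant2$ actions. Allow the FTS at most $h$ silent steps in a row. We prove that the number of transitions needed in the worst case is
\[
  n\cdot\min\Bigl\{K,\ 4^{\sqrt{\log n\,\log d/(h+1)}}\Bigr\},
\]
up to a factor $(d\log n)^{O(1)}$. The upper bound holds modulo branching bisimilarity, and modulo strong bisimilarity if $h=0$. The lower bound holds already modulo trace equivalence. For $h=0$ the answer is therefore the same throughout the linear time--branching time spectrum~\cite{Gla90}. For example, let $d=2$ and $h=0$. Up to polylogarithmic factors, each new feature can double the minimal FTS until there are $2\sqrt{\log n}$ features. After that the growth stops, even if the products are unrelated.

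To the same precision we determine the trade-off. For $K\geqslant n$, the best pairs (states, transitions) that can be guaranteed lie on the curve
\[
  \bigl(\,n\,d^k,\ \ n\,d^k\,n^{1/(k(h+1))}\,\bigr),\qquad k=1,2,\dots
\]
Thus reaching the fewest transitions can require a superpolylogarithmic \emph{increase} in the number of states. Our construction stores the last $k$ choices made in a run, together with a few bits about each state visited. This record almost determines the current state, yet it changes by only a few bits per step. For the lower bound we show that a smaller FTS would yield too short a description of a random product.

Earlier work on reducing family models includes simulation quotients of FTS~\cite{CCPSHL12} and bisimulation for conditional transition systems~\cite{BKKS17}. For a single LTS, minimal quotients modulo weak and coupled simulation equivalence were recently shown to be NP-hard to compute~\cite{CW26}. We know of no earlier nontrivial bounds on the size of a minimal FTS in terms of the size of its products.

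The closest quantitative results concern universal graphs, which contain each member of a class as a subgraph. For $n$-vertex graphs of fixed maximum degree $\Delta\geqslant3$, the optimal number of edges is $\Theta(n^{2-2/\Delta})$~\cite{ACKRRS00,AC08}. See~\cite{ADJMNS23,ABL23} for bounded density and degeneracy. Our result shows that the polynomial overhead disappears when a product need only be contained up to bisimilarity, and that a superpolylogarithmic overhead remains.

We borrow several ideas. From~\cite{AC08,ADJMNS23} we take the naming of vertices by vectors of short labels, and from~\cite{ADJMNS23} the use of a small blow-up to resolve collisions and of lifts as hard instances. Recovering the state of a machine from a window of recent inputs and auxiliary labels is an old idea in switching theory~\cite{Fri66}, and also underlies observable graphs~\cite{JB11}. The factor $n^{1/k}$ is familiar from switching networks of depth~$k$~\cite{PY82}. The last step of our lower bound is in the spirit of compression arguments for random permutations~\cite{GT00}. Direct counting, as used for universal graphs, is too weak here, since one product may occupy most of the FTS.

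Section~\ref{sec-prelim} collects the definitions. Section~\ref{sec-upper} gives the construction and the algorithm, and Section~\ref{sec-lower} proves the lower bound. In Section~\ref{sec-min} we combine the two and compare with coherent minimization. Section~\ref{sec-conclusion} discusses what remains open.

\section{Equivalences for labeled and feature transition systems}
\label{sec-prelim}

Let $\calA$ be a finite non-empty set of visible actions, let $\tau\notin\calA$ be the silent action, and put $\calA_\tau=\calA\cup\{\tau\}$. We write $[d]=\{1,\dots,d\}$. All systems are finite.

\begin{definition}
An LTS $\calL=(S,\to,s_*)$ consists of states $S$, transitions ${\to}\subseteq S\times\calA_\tau\times S$ and an initial state $s_*$.
\begin{itemize}
\item[(a)] $\calL$ is an $(n,d)$-LTS if it has at most $n$ states, each with at most $d$ outgoing transitions.
\item[(b)] A pruning of $\calL$ is an LTS obtained by deleting transitions. It has the same initial state.
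\item[(c)] $\calL$ has delay at most $h$ if no path from $s_*$ contains $h+1$ consecutive $\tau$-transitions.
\item[(d)] A trace of $\calL$ is the sequence of visible actions on a finite path from $s_*$. Two LTS are trace equivalent if they have the same traces.
\end{itemize}
\end{definition}

\noindent
A symmetric relation $R$ on states is a \emph{strong bisimulation} if $R(s,t)$ and $s\trans{a}s'$ imply $t\trans{a}t'$ and $R(s',t')$ for some $t'$. It is a \emph{branching bisimulation}~\cite{GW96} if they imply that $t$ reaches, by zero or more $\tau$-transitions, a state $\hat t$ with $R(s,\hat t)$ such that either $\hat t\trans{a}t'$ and $R(s',t')$ for some $t'$, or $a=\tau$ and $R(s',\hat t)$. Two LTS are bisimilar, in either sense, if such a relation links their initial states. Strong bisimilarity implies branching bisimilarity, which implies trace equivalence. The two bisimilarities agree on LTS of delay~$0$. For both, the minimal LTS equivalent to a given one is computable in polynomial time~\cite{PT87,GV90}.

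Let $\calF$ be a set of features and $\calP\subseteq 2^{\calF}$ a set of products.

\begin{definition}
An FTS $\calS=(S,\theta,s_*)$ assigns a boolean expression $\theta(s,a,s')$ over $\calF$ to each triple in $S\times\calA_\tau\times S$. Its transitions are the triples with a satisfiable expression.
\begin{itemize}
\item[(a)] The skeleton of $\calS$ is the LTS formed by all its transitions. The projection $\calS_P$ is the pruning of the skeleton that keeps the transitions whose expression is satisfied by $P\in\calP$.
\item[(b)] $\calS$ has delay at most $h$ if all its projections do.
\item[(c)] $\calS$ realizes a family $(\calL_P)_{P\in\calP}$ of LTS modulo an equivalence $\equiv$ if $\calS_P\equiv\calL_P$ for all $P\in\calP$.
\end{itemize}
\end{definition}

\noindent
Any choice of one pruning of an LTS $\calH$ per product defines an FTS with these projections. Label each transition of $\calH$ by the disjunction of the characteristic formulas of the products that keep it. So realizing a family amounts to finding one LTS that has a suitable pruning for every member.

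By~\cite[Theorem~6]{BBV15}, two FTS are \emph{branching feature bisimilar} exactly if their projections are branching bisimilar for every product. The reader may take this as the definition. The proof of that theorem shows that a branching feature bisimulation for $\calS$ and $\calS'$ restricts, for each product $P$, to a branching bisimulation $R_P$ between $\calS_P$ and $\calS'_P$. If it is \emph{coherent}~\cite[Definition~4]{BBV15}, then a pair $(s,s')\in S\times S'$ that belongs to some $R_P$ belongs to $R_{P'}$ for every product $P'$ such that $s$ is reachable in $\calS_{P'}$. We need no other property of coherence.

Throughout, $n\geqslant d\geqslant2$ and $h\geqslant0$ are integers, and $\lambda=\lceil\log(n+1)\rceil$.

\section{Reduction by splitting states}
\label{sec-upper}

We construct one sparse LTS that can be pruned to behave like any $(n,d)$-LTS. Fix an integer $k\geqslant1$. For now assume $d^k\leqslant dn$ and $h\leqslant\lambda$.

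Put $p=k(h+1)$ and call the elements of $\mathbb{Z}_p$ \emph{phases}. The $k$ multiples of $h+1$ are \emph{active}, and the other phases are \emph{idle}. Phase $t$ has a set $D_t$ of \emph{ports}, equal to $[d]$ if $t$ is active and to $\{1\}$ otherwise. Write $\lambda=\sum_t\lambda_t$ with integers $0\leqslant\lambda_t\leqslant\lceil\lambda/p\rceil$, and give phase $t$ the set of \emph{colors} $C_t=[2^{\lambda_t}]$. A \emph{record} is a tuple $z=(z_t)_{t\in\mathbb{Z}_p}$ with $z_t\in D_t\times C_t$. There are $B=p\,d^k2^\lambda$ pairs $(t,z)$ of a phase and a record. Put $M=\lfloor\log(3B)\rfloor$. Note that $p=O(\log^2n)$ and $M=O(\log n)$.

Let $\calL=(S,\to,s_*)$ be an $(n,d)$-LTS. Number the transitions leaving each state. For $i\in[d]$, let $\delta(s,i)$ be the target of the $i$th transition of $s$, or $s$ itself if there is none. Add an auxiliary state $\bot$ with $\delta(\bot,1)=\bot$ and $\delta(\bot,i)=s_*$ for $i>1$, and put $S^+=S\cup\{\bot\}$. Let $\delta_t=\delta$ for active $t$, and $\delta_t(s,1)=s$ for idle $t$.

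A \emph{coloring} consists of maps $c_t:S^+\to C_t$, one for each phase. A state $s\in S^+$ \emph{fits} $(t,z)$ if there are $s_0,\dots,s_p\in S^+$ with $s_p=s$ such that, for $0\leqslant r<p$,
\[
  s_{r+1}=\delta_{t+r}(s_r,i)\quad\text{and}\quad c_{t+r}(s_{r+1})=\gamma,
  \qquad\text{where } (i,\gamma)=z_{t+r}.
\]
Dropping $s_0$ from this sequence and appending a new state shows the following.
\begin{equation}
\label{eq-shift}
\text{If $s$ fits $(t,z)$ and $s'=\delta_t(s,i)$, then $s'$ fits $\bigl(t+1,\ z[t:=(i,c_t(s'))]\bigr)$.}
\end{equation}
Here $z[t:=\cdot\,]$ denotes $z$ with its entry at $t$ overwritten.

\begin{lemma}
\label{lem-coloring}
One can compute, in time polynomial in $n$, a coloring under which at most $M$ states fit each pair $(t,z)$.
\end{lemma}
\begin{proof}
Choose all values $c_t(s)$ independently and uniformly. Fix $(t,z)$, and let $F(t,z)$ be the number of states that fit it. Consider the nodes $(r,x)$ with $0\leqslant r\leqslant p$ and $x\in S^+$. For $r<p$, let the parent of $(r,x)$ be $(r+1,\delta_{t+r}(x,i))$, where $i$ is the port in $z_{t+r}$. This defines a forest with roots $(p,s)$. Say that a node $(r+1,y)$ \emph{agrees} if $c_{t+r}(y)$ is the color in $z_{t+r}$. Different nodes agree independently, because the phases $t,\dots,t+p-1$ are distinct.

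A state $s$ fits exactly if the tree of $(p,s)$ contains a node $(0,x)$ all of whose proper ancestors agree. The trees are disjoint, so these events are independent for different $s$. Let $f_s$ be their probabilities. For a given $x$, all proper ancestors of $(0,x)$ agree with probability $2^{-\lambda}$. Hence $\sum_sf_s\leqslant(n+1)2^{-\lambda}\leqslant1$, and
\[
  \Exp\,2^{F(t,z)}=\prod_s(1+f_s)<3 .
\]
Thus $\Psi=\sum_{t,z}2^{F(t,z)}$ has expectation below $3B$. Any coloring with $\Psi\leqslant3B$ is as required.

To find one, fix the values $c_t(s)$ one at a time without increasing the conditional expectation of $\Psi$. The product formula remains valid under a partial coloring. The conditional value of $f_s$ is $f(p,s)$, where $f(0,x)=1$ and
\[
  f(r+1,y)=\Pr[(r+1,y)\text{ agrees}]\cdot\Bigl(1-\prod_{(r,x)\text{ child of }(r+1,y)}\bigl(1-f(r,x)\bigr)\Bigr).
\]
These probabilities have denominators dividing $2^{(n+1)\lambda}$, and $B$ is polynomial in $n$. So all conditional expectations can be computed exactly in polynomial time.
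\end{proof}

\begin{theorem}
\label{th-upper}
For all integers $n\geqslant d\geqslant2$, $h\geqslant0$ and $k\geqslant1$ there is an LTS $\calH$ with
\[
  O\bigl(n\,d^k\log^3n\bigr)\text{ states}\quad\text{and}\quad
  O\bigl(|\calA|\;n\,d^{k+1}\,n^{1/(k(h+1))}\log^4n\bigr)\text{ transitions}
\]
such that every $(n,d)$-LTS $\calL$ over $\calA$ is branching bisimilar to a pruning of $\calH$. If $h=0$, the pruning is strongly bisimilar to $\calL$. If $\calL$ is $\tau$-free, the pruning has delay at most $h$. Both $\calH$ and the pruning are computable in time polynomial in $n$ and $|\calA|$.
\end{theorem}
\begin{proof}
If $d^k>dn$, the LTS for $k=1$ meets both bounds. If $h>\lambda$, the LTS for $h=\lambda$ does, since $n^{1/\lambda}\leqslant2$. So we may use the assumptions and notation above.

The states of $\calH$ are the triples $(t,z,m)$ with $m\in[M]$. There is a transition
\[
  (t,z,m)\trans{a}(t+1,\,z[t:=\zeta],\,m')
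\]
for all $a\in\calA_\tau$, $\zeta\in D_t\times C_t$ and $m'\in[M]$. This gives $BM$ states, each of out-degree at most $|\calA_\tau|\,d\,2^{\lceil\lambda/p\rceil}M$. As $2^{\lceil\lambda/p\rceil}=O(n^{1/p})$, the size bounds follow. The initial state is $(0,z^*,1)$. In $z^*$ all colors are~$1$, the port at the last active phase $(k-1)(h+1)$ is~$2$, and all other ports are~$1$.

Given $\calL$, take a coloring from Lemma~\ref{lem-coloring}. Starting from $\bot$ in phase~$0$, the ports of $z^*$ lead to $s_*$ in $p$ steps. This sequence uses each phase once. After permuting the colors within each $C_t$, we may therefore assume that $s_*$ fits $(0,z^*)$. Order $S^+$ with $s_*$ first. Say that $(t,z,m)$ \emph{represents} $s\in S$ if $s$ is the $m$th state that fits $(t,z)$. The initial state of $\calH$ represents $s_*$.

The pruning keeps only the following transitions. Suppose $(t,z,m)$ represents $s$.
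\begin{itemize}
\item If $t$ is active, then for each transition $s\trans{a}s'$, with number $i$ say, keep the $a$-transition to the state $(t+1,z[t:=(i,c_t(s'))],m')$ that represents $s'$.
\item If $t$ is idle, keep the $\tau$-transition to the state $(t+1,z[t:=(1,c_t(s))],m')$ that represents $s$.
\end{itemize}
These targets exist by~\eqref{eq-shift} and Lemma~\ref{lem-coloring}.

In an active phase, the transitions of a representative of $s$ match those of $s$ one by one. In an idle phase, a representative of $s$ can only move silently to another representative of $s$, and it reaches an active phase within $h$ steps. So the symmetric closure of `represents' is a branching bisimulation. It is a strong bisimulation if there are no idle phases, that is, if $h=0$. If $\calL$ is $\tau$-free, silent steps occur only in idle phases, so the delay is at most $h$.
\end{proof}

\noindent
Define
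\[
  \Phi=\Phi(n,d,h)=4^{\sqrt{\log n\,\log d/(h+1)}} .
\]
By the inequality of the arithmetic and geometric means,
\begin{equation}
\label{eq-amgm}
  d^k\,n^{1/(k(h+1))}\geqslant\Phi\qquad\text{for all }k\geqslant1 .
\end{equation}
For $k=\bigl\lceil\sqrt{\log n/((h+1)\log d)}\,\bigr\rceil$ the left-hand side is at most $d\,\Phi$. This choice gives a reduction algorithm for FTS.

\begin{corollary}
\label{cor-algorithm}
Suppose we are given an FTS $\calS$ and numbers $n,d,h$ such that the minimal LTS of every projection, modulo branching bisimilarity, is an $(n,d)$-LTS. Then one can compute a branching feature bisimilar FTS with $O(|\calA|\,d^2\,n\,\Phi\log^4n)$ transitions, with feature expressions given as boolean circuits. The running time is polynomial in $n$, $|\calA|$ and the length of $\calS$, regardless of the number of products. For $h=0$ the same holds with strong bisimilarity of projections throughout.
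\end{corollary}
\begin{proof}
Take $\calH$ from Theorem~\ref{th-upper}, with $k$ as above. Given $P$, one can compute $\calS_P$, minimize it and find the corresponding pruning of $\calH$, all in polynomial time. The standard translation of polynomial-time computations into circuits yields, for each transition of $\calH$, a circuit over $\calF$ that decides whether the transition is kept for $P$. Use this circuit as its feature expression.
\end{proof}

\section{A lower bound modulo trace equivalence}
\label{sec-lower}

We show that Theorem~\ref{th-upper} cannot be improved substantially, even if only traces are to be preserved. The difficulty is that a pruning may use many copies of each state. A copy may remember parts of the past and, through nondeterminism, guess parts of the future. We will assign to each state on a run a window of positions that accounts for both. A long window requires many states, and so leaves few transitions per state. If the LTS is too small, some position is crossed using very few choices, and the random transition at that position becomes predictable.

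Until Theorem~\ref{th-lower}, assume that $n$ exceeds a suitable absolute constant, that $d\leqslant n^{1/100}$, and that $\calA=[d]$. Put $W=\lambda^3$, and let $b$ be the largest integer with $(W+3)2^b\leqslant n$. Define
\[
  V=\{1,2\}^b,\qquad \nu=|V|,\qquad G=dW^4,\qquad \varepsilon=\log_dG,\qquad q=\frac{\nu}{8W^3}.
\]
Note that $\varepsilon\geqslant1$ and $n/\nu<2(W+3)\leqslant G$.

Let $\pi=(\pi_{j,a})_{j\in[W],\,a\in[d]}$ be a tuple of permutations of $V$. We refer to the $\pi_{j,a}$ with a given $j$ as \emph{layer}~$j$. The LTS $\calL_\pi$ has three parts.
\begin{itemize}
\item A binary tree, rooted at the initial state, reads a word $x\in V$ and arrives in a state $(0,x)$.
\item There are transitions $(j-1,x)\trans{a}(j,\pi_{j,a}(x))$ for all $j\in[W]$, $x\in V$ and $a\in[d]$.
\item From $(W,y)$ the word $y$ is read, through states that are named by the unread suffix.
\end{itemize}
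There are fewer than $(W+3)\nu$ states, so $\calL_\pi$ is an $(n,d)$-LTS. It is deterministic, acyclic and $\tau$-free.

A \emph{walk} is a tuple $(x_0,a_1,\dots,a_W)\in V\times[d]^W$. It determines $x_j=\pi_{j,a_j}(x_{j-1})$ for $j\in[W]$. The traces of $\calL_\pi$ are the prefixes of the words $x_0a_1\cdots a_Wx_W$. A walk is \emph{unambiguous} if, whenever $s<t$ and $d^{t-s}\leqslant\sqrt\nu$, the word $a_{s+1}\cdots a_t$ is the only one leading from $(s,x_s)$ to $(t,x_t)$. We call $\pi$ \emph{tame} if at least three quarters of all walks are unambiguous.

\begin{lemma}
\label{lem-tame}
A uniformly random $\pi$ is tame with probability at least $1/2$.
\end{lemma}
\begin{proof}
Fix a walk, indices $s<t$, and a word of length $t-s$ other than $a_{s+1}\cdots a_t$. Follow both words from $(s,x_s)$. They end in the same state exactly if they are in the same state just after the last position where they differ. At that position two independent permutations are applied, so this has probability $1/\nu$. Hence the walk is ambiguous with probability at most $W^2/\sqrt\nu\leqslant1/8$. Now apply Markov's inequality.
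\end{proof}

\noindent
Let $\calH$ be an LTS with $N$ states and $T$ transitions, and write $\deg v$ for the out-degree of $v$ in $\calH$. We say that $\calH$ \emph{carries} $\pi$ if some pruning of $\calH$ of delay at most $h$ is trace equivalent to $\calL_\pi$.

In that case fix such a pruning. For each walk, fix a path from the initial state of the pruning with trace $x_0a_1\cdots a_Wx_W$, and call it the \emph{run} of the walk. For $0\leqslant u\leqslant W$, \emph{level}~$u$ of the run consists of the states visited after exactly $b+u$ visible actions. A level consists of at most $h+1$ visits, and each is followed by a transition. Let $v_u$ be the first state at level $u$ whose out-degree in $\calH$ is largest.

\begin{lemma}
\label{lem-splice}
Suppose $\calH$ carries $\pi$. Then the state $v_u$ determines both $u$ and $x_u$, independently of the walk. In particular $N\geqslant\nu$ and $T\geqslant\nu$.
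\end{lemma}
\begin{proof}
Suppose a state occurs at level $u$ of one run and at level $u'\leqslant u$ of another. Follow the first run up to this state and the second from there on. The result is a trace of $\calL_\pi$ of length $2b+W+u-u'$, so $u=u'$. Using primes for the second walk, this trace is $x_0a_1\cdots a_ua'_{u+1}\cdots a'_Wx'_W$. Hence the permutation given by $a'_{u+1}\cdots a'_W$ maps both $x_u$ and $x'_u$ to $x'_W$, and $x_u=x'_u$. It follows that $v_0$ takes at least $\nu$ values, each with an outgoing transition.
\end{proof}

\noindent
Now let the walk be uniformly random, with $\pi$ fixed. Put
\[
  w_u=(x_0,a_1,\dots,a_u)\qquad\text{and}\qquad e_j=(x_{j-1},a_j).
\]
Since each $\pi_{j,a}$ is a permutation, $x_u$ is uniform on $V$ and $e_j$ is uniform on $V\times[d]$. For a possible value $v$ of $v_u$, define
\[
  r(v)=\frac{\nu}{G}\,\Pr[v_u=v].
\]
By Lemma~\ref{lem-splice} this is well defined and at most~$1$.

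Call $\calH$ \emph{small} if $N\leqslant n^{1.1}$ and no integer $k\geqslant1$ satisfies both
\begin{equation}
\label{eq-small}
  N\geqslant n\,d^k/G^{15}\qquad\text{and}\qquad T\geqslant n\,d^k\,n^{1/(k(h+1))}/G^{15}.
\end{equation}
The \emph{weight} of a path in $\calH$ is the product, over its transitions, of the out-degrees of their sources. A path is \emph{cheap} if its length is between $1$ and $W^2$ and its weight is at most $2n/G^2$. The reciprocal weights of the paths with a given start and length sum to at most~$1$. Therefore
\begin{equation}
\label{eq-cheap}
  \text{at most $2nW^2/G^2\leqslant\nu/16$ cheap paths start in any given state.}
\end{equation}

The next lemma is the main step. It finds cheap paths across one layer whose endpoints are well spread, even when the transition used in that layer is given.

\begin{lemma}
\label{lem-window}
Suppose that $h\leqslant\lambda$, that $\calH$ is small, and that $\calH$ carries a tame $\pi$. Then there are indices $s<j<t$ and a set $E$ of walks with $\Pr[E]\geqslant1/(2W^3)$ such that, for every walk in $E$:
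\begin{itemize}
\item[(a)] the part of its run from $v_s$ to $v_t$ is cheap;
\item[(b)] the values $v,v',e$ that $v_s,v_t,e_j$ take on this walk satisfy
\begin{gather*}
  \Pr[v_s=v\mid e_j=e]\leqslant r(v),\qquad \Pr[v_t=v'\mid e_j=e]\leqslant r(v'),\\
  \Pr[v_s=v,\ v_t=v'\mid e_j=e]\leqslant r(v)\,r(v').
\end{gather*}
\end{itemize}
\end{lemma}
\begin{proof}
For functions $X,Y$ of the walk, let $I(X\mid Y)$ be the function whose value on a walk $w$ is
\[
  -\log_d\Pr[X=X(w)\mid Y=Y(w)],
\]
and define $I(X)$ likewise. On every walk, $I(X,Y)=I(Y)+I(X\mid Y)\geqslant I(Y)$. With $\ell=\log_d\nu$ we have $I(x_u)=\ell$, $I(w_u)=\ell+u$ and $I(e_j)=\ell+1$.

\medskip\noindent\emph{Step 1: typical walks.}
For any $X,Y,Z$ and any probability distribution $\mu$, each of the inequalities
\[
  I(X)\leqslant-\log_d\mu(X)+\varepsilon\qquad\text{and}\qquad I(X\mid Y,Z)\leqslant I(X\mid Y)+\varepsilon
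\]
fails with probability at most $1/G$. This is Markov's inequality, applied to $\mu(X)\,d^{I(X)}$ and to $d^{I(X\mid Y,Z)-I(X\mid Y)}$, which both have expectation at most~$1$.

Call a walk \emph{typical} if it is unambiguous and, for all $u$ and all $s<j<t$,
\begin{align}
  I(v_u)&\leqslant\log_dN+\varepsilon, \tag{T1}\\
  I(v_u)&\leqslant\log_d(T/\deg v_u)+\varepsilon, \tag{T2}\\
  I(w_u\mid x_u,v_u)&\leqslant I(w_u\mid x_u)+\varepsilon, \tag{T3}\\
  I(e_j\mid v_s,w_s)&\leqslant I(e_j\mid v_s)+\varepsilon, \tag{T4}\\
  I(w_t\mid e_j,x_t,v_t)&\leqslant I(w_t\mid e_j,x_t)+\varepsilon, \tag{T5}\\
  I(v_t\mid v_s,w_s)&\leqslant I(v_t\mid v_s)+\varepsilon. \tag{T6}
\end{align}
These are at most $W^3$ inequalities, and $W^3/G\leqslant1/4$. As $\pi$ is tame, at least half of the walks are typical. There are at most $W^3$ triples $s<j<t$. So it suffices to find, for each typical walk, a triple that satisfies (a) and~(b). Fix a typical walk. All quantities below are evaluated on it.

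\medskip\noindent\emph{Step 2: windows.}
Define
\[
  \alpha_u=I(w_u\mid v_u),\qquad \beta_u=I(w_u,v_u)-\ell,\qquad
  \kappa_u=\beta_u-\alpha_u=I(v_u)-\ell,\qquad g_u=\log_d\deg v_u .
\]
For intuition, if $v_u$ stores exactly $x_u$ and the actions $a_{i+1},\dots,a_{i'}$ with $i\leqslant u\leqslant i'$, then $[\alpha_u,\beta_u]=[i,i']$.

Put $\kappa=\log_d(N/\nu)+\varepsilon$ and $\sigma=\log_d(T/\nu)+\varepsilon$. Since $v_u$ determines $x_u$, the definitions and (T1)--(T3) give
\begin{equation}
\label{eq-basic}
  0\leqslant\kappa_u\leqslant\kappa,\qquad 0\leqslant g_u\leqslant\sigma-\kappa_u,\qquad
  \alpha_u\leqslant u+\varepsilon,\qquad \beta_u\geqslant u .
\end{equation}
From $N\leqslant n^{1.1}$ and $d\leqslant n^{1/100}$ we get
\begin{equation}
\label{eq-short}
  d^{2\kappa+10\varepsilon}=(N/\nu)^2G^{12}\leqslant n^{0.2}G^{14}\leqslant\sqrt\nu .
\end{equation}
In particular $2\kappa+10\varepsilon\leqslant\lambda$.

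Let $\lambda\leqslant j\leqslant W-\lambda$. Call $u$ \emph{early} for $j$ if $\beta_u\leqslant j-3\varepsilon$, and \emph{late} for $j$ if $\alpha_u\geqslant j+3\varepsilon$. Otherwise $\alpha_u-3\varepsilon<j<\beta_u+3\varepsilon$, and we say that $u$ \emph{covers} $j$. By~\eqref{eq-basic}, an early $u$ is smaller than $j$, a late $u$ is larger than $j$, and a covering $u$ satisfies $|u-j|<\kappa+4\varepsilon$. Hence $0$ is early and $W$ is late.

Let $s(j)$ be the last early index and $t(j)$ the first late one. Then $s(j)<j<t(j)$, and every index strictly between $s(j)$ and $t(j)$ covers $j$. Consequently $t(j)-s(j)\leqslant2\kappa+10\varepsilon$. By~\eqref{eq-short}, unambiguity applies to all subintervals of $[s(j),t(j)]$.

\medskip\noindent\emph{Step 3: every triple $(s,j,t)=(s(j),j,t(j))$ satisfies (b).}
Unambiguity gives three identities:
\[
  I(e_j,w_s)=\ell+j,\qquad I(v_t,w_s)=\ell+\beta_t,\qquad I(w_t\mid e_j,x_t)=j-1 .
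\]
For the first, a walk with the same $e_j$ and $w_s$ as ours has the same $x_s$ and $x_j$, hence the same $w_j$. For the second, a walk with the same $v_t$ and $w_s$ has the same $x_s$ and $x_t$, hence the same $w_t$. For the third, our values of $e_j$ and $x_t$ force $a_j,\dots,a_t$, while $a_1,\dots,a_{j-1}$ are arbitrary and then determine $x_0$.

Using (T4), (T5) and (T6) in turn, we obtain
\begin{align*}
  I(e_j\mid v_s)&\geqslant I(e_j,w_s)-I(v_s,w_s)-\varepsilon=j-\beta_s-\varepsilon\geqslant2\varepsilon,\\
  I(e_j\mid v_t)&=I(w_t\mid v_t)-I(w_t\mid e_j,v_t)\geqslant\alpha_t-(j-1)-\varepsilon\geqslant2\varepsilon,\\
  I(v_t\mid v_s)&\geqslant I(v_t,w_s)-I(v_s,w_s)-\varepsilon=\beta_t-\beta_s-\varepsilon\geqslant\kappa_t+5\varepsilon .
\end{align*}
The middle line uses that $w_t$ determines $e_j$ and that $v_t$ determines $x_t$. For $u\in\{s,t\}$ it follows that
\[
  I(v_u\mid e_j)=I(v_u)+I(e_j\mid v_u)-I(e_j)\geqslant\kappa_u+2\varepsilon-1\geqslant\kappa_u+\varepsilon .
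\]
Similarly,
\[
  I(v_s,v_t\mid e_j)\geqslant I(v_s)+I(v_t\mid v_s)-I(e_j)\geqslant\kappa_s+\kappa_t+2\varepsilon .
\]
Since $r(v_u)=d^{-\kappa_u-\varepsilon}$, this is~(b).

\medskip\noindent\emph{Step 4: one of these triples satisfies (a).}
An index $u$ covers at most $\kappa_u+7\varepsilon$ values of $j$. Fix the $u$ that maximizes $(\kappa_u+7\varepsilon)g_u$. In the sum $\sum_{i=s(j)}^{t(j)}g_i$, the two end terms are at most $\sigma$ each, and all other indices cover $j$. We average over the $W-2\lambda+1$ values of $j$. Since $(W+1)/(W-2\lambda+1)\leqslant1+1/\lambda$, some $j$ satisfies
\begin{equation}
\label{eq-average}
  \sum_{i=s(j)}^{t(j)}g_i\leqslant(1+1/\lambda)\bigl(2\sigma+(\kappa_u+7\varepsilon)g_u\bigr).
\end{equation}
Put $k=\lceil\kappa_u+7\varepsilon\rceil+2$, so that $\kappa_u\leqslant k\leqslant\kappa_u+10\varepsilon$. By~\eqref{eq-basic},
\begin{equation}
\label{eq-k}
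  2\sigma+(\kappa_u+7\varepsilon)g_u\leqslant2\sigma+(k-2)(\sigma-\kappa_u)\leqslant k(\sigma-\kappa_u+2).
\end{equation}
Also $N\geqslant\nu d^{\kappa_u-\varepsilon}\geqslant nd^k/G^{12}$. As $\calH$ is small, the second inequality of~\eqref{eq-small} must fail for this $k$. Hence
\[
  d^{\sigma-\kappa_u+2}=\frac{T}{\nu}\,G\,d^{2-\kappa_u}\leqslant\frac{T\,G^{14}}{n\,d^k}<\frac{n^{1/(k(h+1))}}{G}.
\]
The run from $v_{s(j)}$ to $v_{t(j)}$ has at most $h+1$ transitions with their source at any one level $i$, and these sources have out-degree at most $d^{g_i}$. By~\eqref{eq-average} and~\eqref{eq-k}, and since $k\geqslant2$, its weight is at most
\[
  \bigl(n/G^{k(h+1)}\bigr)^{1+1/\lambda}\leqslant2n/G^2 .
\]
Its length is at most $(h+1)(W+1)\leqslant W^2$. So it is cheap.
\end{proof}

\noindent
We now sample a few states of $\calH$ and reveal which element of $V$ each of them stands for. The cheap paths between them will predict many values of the permutations in one layer.

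\begin{lemma}
\label{lem-rare}
Suppose that $h\leqslant\lambda$ and that $\calH$ is small. Then $\calH$ carries a uniformly random tame $\pi$ with probability at most $2^{-q/2}$.
\end{lemma}
\begin{proof}
A \emph{certificate} consists of indices $s<j<t$ and two partial maps $f,f'$ from the states of $\calH$ to $V$. Its size $\rho$ is the sum of the sizes of the two domains.

Consider a cheap path of $\calH$ from a state $v$ in the domain of $f$ to a state $v'$ in the domain of $f'$, with exactly $t-s$ visible actions $a_{s+1},\dots,a_t$. Let $x$ be the image of $f(v)$ under $a_{s+1}\cdots a_{j-1}$ in layers $s+1,\dots,j-1$. Let $y$ be the preimage of $f'(v')$ under $a_{j+1}\cdots a_t$ in layers $j+1,\dots,t$. We call $(x,a_j,y)$ a \emph{prediction}. It is \emph{correct} if $\pi_{j,a_j}(x)=y$. The certificate \emph{succeeds} for $\pi$ if it makes at least $q+3\lambda\rho$ distinct correct predictions.

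\medskip\noindent\emph{Success is unlikely.}
Fix a certificate, and let $\pi$ be uniform among all tuples. The set of predictions does not depend on layer $j$. By~\eqref{eq-cheap} it has at most $\rho\nu/16$ elements. A random permutation of $V$ meets $i$ given distinct constraints of the form $x\mapsto y$ with probability $0$ or $(\nu-i)!/\nu!\leqslant(\mathrm{e}/\nu)^i$, where $\mathrm{e}$ is Euler's number. Put $Y=\lceil q+3\lambda\rho\rceil\geqslant\rho$. Conditionally on all layers other than $j$, the certificate succeeds with probability at most
\[
  \Bigl(\frac{\mathrm{e}\rho\nu}{16Y}\Bigr)^{Y}\Bigl(\frac{\mathrm{e}}{\nu}\Bigr)^{Y}\leqslant2^{-Y}.
\]
There are at most $W^3(2N\nu)^\rho\leqslant W^32^{(3\lambda-1)\rho}$ certificates of size $\rho$. Summing over $\rho$, the probability that some certificate succeeds is at most $2W^32^{-q}$. By Lemma~\ref{lem-tame}, for a random tame $\pi$ it is at most $4W^32^{-q}\leqslant2^{-q/2}$.

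\medskip\noindent\emph{If $\calH$ carries a tame $\pi$, some certificate succeeds.}
Fix such a $\pi$, and take $s,j,t$ and $E$ from Lemma~\ref{lem-window}. The sets of possible values of $v_s$ and of $v_t$ are disjoint by Lemma~\ref{lem-splice}. Select each such value $v$ independently with probability $r(v)$, and let $\xi_v$ be the indicator of its selection. On the selected values of $v_s$, let $f$ give the corresponding $x_s$. Define $f'$ likewise for $v_t$. The expected size of this certificate is $2\nu/G$.

Fix $e=(x,a)\in V\times[d]$, and put
\[
  \omega(v,v')=\Pr[E,\ v_s=v,\ v_t=v'\mid e_j=e],\qquad m_e=\sum_{v,v'}\omega(v,v')=\Pr[E\mid e_j=e].
\]
Let $\omega_1(v)$ and $\omega_2(v')$ be the row and column sums of $\omega$. A positive entry of $\omega$ comes from a walk in $E$. So Lemma~\ref{lem-window}(b) gives $\omega_1(v)\leqslant r(v)$, $\omega_2(v')\leqslant r(v')$ and $\omega(v,v')\leqslant r(v)r(v')$. The random variable
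\[
  Z_e=\sum_{v,v'}\omega(v,v')\,\frac{\xi_v\,\xi_{v'}}{r(v)\,r(v')}
\]
has expectation $m_e$. Expanding its square, and grouping terms by which states coincide, gives
\[
  \Exp\,Z_e^2\leqslant m_e^2+\sum_v\frac{\omega_1(v)^2}{r(v)}+\sum_{v'}\frac{\omega_2(v')^2}{r(v')}
  +\sum_{v,v'}\frac{\omega(v,v')^2}{r(v)r(v')}\leqslant4m_e .
\]
By the Cauchy--Schwarz inequality, $Z_e>0$ with probability at least $m_e/4$.

If $Z_e>0$, then some walk in $E$ with $e_j=e$ has both $v_s$ and $v_t$ selected. By Lemma~\ref{lem-window}(a), its run supplies the correct prediction $(x,a,\pi_{j,a}(x))$. Different $e$ give different predictions. So the expected number of correct predictions is at least
\[
  \sum_e m_e/4=d\nu\Pr[E]/4\geqslant2q .
\]
The expectation of $3\lambda\rho$ is $6\lambda\nu/G\leqslant q$. Hence some selection gives at least $q+3\lambda\rho$ correct predictions.
\end{proof}

\noindent
We can now prove the lower bound, without the standing assumptions on $n$ and $d$.

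\begin{theorem}
\label{th-lower}
There is an absolute constant $c$ for which the following holds, with $\Lambda=(d\log n)^c$. For all $n\geqslant d\geqslant2$, $h\geqslant0$ and $K\geqslant1$ there is a family of $K$ deterministic, acyclic, $\tau$-free $(n,d)$-LTS over $d$ actions with this property. If an FTS with $N$ states, $T$ transitions and delay at most $h$ realizes the family modulo trace equivalence, then $N\geqslant n/\Lambda$, and
\begin{itemize}
\item[(i)] $T\geqslant Kn/\Lambda$, or
\item[(ii)] $N\geqslant n\,d^k/\Lambda$ and $T\geqslant n\,d^k\,n^{1/(k(h+1))}/\Lambda$ for some integer $k\geqslant1$.
\end{itemize}
\end{theorem}
\begin{proof}
If $n$ is bounded by a constant, or if $d>n^{1/100}$, then $\Lambda\geqslant n^3$ for large $c$. Any family with a non-empty trace then satisfies the claim with $k=1$. So we may adopt the standing assumptions. Our family will consist of systems $\calL_\pi$, and so $N,T\geqslant\nu\geqslant n/G$ by Lemma~\ref{lem-splice}. If $h>\lambda$, this already gives (ii) with $k=1$. Assume $h\leqslant\lambda$.

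Choose $K$ tame tuples independently and uniformly, and put $T_0=Kq/(7\lambda)$. Consider the small LTS over $[d]$ with at most $T_0$ transitions in which all states are reachable. Number their states from~$1$, starting with the initial state. Each is determined by its set of transitions, which is chosen from at most $(d+1)n^{2.2}\leqslant n^3-1$ triples. So there are at most $n^{3T_0}\leqslant2^{3Kq/7}$ of them. By Lemma~\ref{lem-rare}, each carries all $K$ tuples with probability at most $2^{-Kq/2}$. Hence there is a choice of $K$ tuples for which none of them does. The corresponding $\calL_\pi$ form our family.

Take the skeleton of an FTS as in the statement. Delete transitions with actions outside $[d]\cup\{\tau\}$, and then delete unreachable states. The resulting $\calH$ still carries all $K$ tuples, and it suffices to prove the bounds for $\calH$. If $N>n^{1.1}$, then $T\geqslant N-1$ gives (ii) with $k=10$. If $N\leqslant n^{1.1}$ and $\calH$ is not small, then~\eqref{eq-small} gives~(ii). If $\calH$ is small, then $T>T_0$, which gives~(i).
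\end{proof}

\section{Consequences for minimization}
\label{sec-min}

The two bounds match. Recall that $\Phi=4^{\sqrt{\log n\,\log d/(h+1)}}$.

\begin{theorem}
\label{th-main}
There is an absolute constant $c$ for which the following holds, with $\Lambda=(d\log n)^c$. Let $n\geqslant d\geqslant2$, $h\geqslant0$ and $K\geqslant1$. Let $\equiv$ be any equivalence between branching bisimilarity and trace equivalence, inclusive. For $h=0$ it may be any equivalence between strong bisimilarity and trace equivalence. Consider families of $K$ $\tau$-free $(n,d)$-LTS over a common set of $d$ actions, and their realizations modulo $\equiv$ by FTS of delay at most $h$.
\begin{itemize}
\item[(a)] Every family has a realization with at most $\Lambda\,n\min\{K,\Phi\}$ transitions. For some family, every realization has at least $n\min\{K,\Phi\}/\Lambda$ transitions.
\item[(b)] Put $N_k=n\,d^k$ and $T_k=n\,d^k\,n^{1/(k(h+1))}$. For every integer $k\geqslant1$, every family has a realization with at most $\Lambda N_k$ states and at most $\Lambda T_k$ transitions. If $K\geqslant n$, there is a family for which every realization has, for some $k\geqslant1$, at least $N_k/\Lambda$ states and at least $T_k/\Lambda$ transitions.
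\end{itemize}
\end{theorem}
\begin{proof}
Placing all members of a family on one set of $n$ states, with a common initial state, gives a realization with at most $Kdn$ transitions. The other upper bounds follow from Theorem~\ref{th-upper}, with $k$ chosen for (a) as after~\eqref{eq-amgm}. The lower bound in (a) follows from Theorem~\ref{th-lower} and~\eqref{eq-amgm}. For (b), note that when $K\geqslant n$, case (i) of Theorem~\ref{th-lower} implies case (ii) with $k=1$, after increasing $c$ by one.
\end{proof}

\noindent
For a single LTS modulo bisimilarity, merging equivalent states minimizes both measures of size. For an FTS, minimizing the transitions can force us to multiply the states.

\begin{corollary}
\label{cor-states}
Fix $d\geqslant2$. There are $\tau$-free FTS with at most $n$ states, whose projections are $(n,d)$-LTS, with the following property. Among the $\tau$-free FTS with bisimilar projections, each one with the fewest transitions has at least $n\cdot2^{(1-o(1))\sqrt{\log n\log d}}$ states, as $n\to\infty$.
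\end{corollary}
\begin{proof}
Take the family of Theorem~\ref{th-main}(b) for $h=0$ and $K=n$, placed on a common set of $n$ states. A realization with the fewest transitions has at most $\Lambda n\Phi$ of them. The $k$ provided by part (b) therefore satisfies
\[
  k\log d+\frac{\log n}{k}\leqslant2\sqrt{\log n\log d}+O(\log\log n).
\]
This forces $k\log d=(1+o(1))\sqrt{\log n\log d}$, and the realization has at least $nd^k/\Lambda$ states.
\end{proof}

\noindent
In our construction, the state that $(t,z,m)$ represents depends on the product. Coherence restricts this dependence, and the restriction can cost a factor $n^{1-o(1)}$ in transitions.

\begin{theorem}
\label{th-coherent}
For all large $n$ there is a $\tau$-free FTS $\calS$ with at most $n$ states and two actions such that:
\begin{itemize}
\item[(a)] some $\tau$-free FTS with $O(n\,4^{\sqrt{\log n}}\log^4n)$ transitions is branching feature bisimilar to $\calS$;
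\item[(b)] every FTS $\calS'$, of any delay, with a coherent branching feature bisimulation for $\calS$ and $\calS'$ that relates the initial states has $\Omega(n^2/\log^3n)$ transitions.
\end{itemize}
\end{theorem}
\begin{proof}
Take $d=2$. All $\calL_\pi$ have the same states. Let $\calS$ be the FTS on these states that has one product for each $\pi$, with projection $\calL_\pi$. Theorem~\ref{th-upper}, with $h=0$ and $k=\lceil\sqrt{\log n}\,\rceil$, gives~(a).

For (b), every state of $\calS$ is reachable in every product. By coherence, the relations $R_P$ between $\calS$ and $\calS'$ are therefore one and the same relation $R$. By reachability, every state of $\calS$ has a partner under $R$. Distinct states $(u,x)$ have distinct sets of traces in each product, so no two of them share a partner.

Each of the $2W\nu^2$ triples $(j-1,x)\trans{a}(j,y)$ is a transition of some product. Matching it in that product requires an $a$-transition of $\calS'$ from a partner of $(j-1,x)$ to a partner of $(j,y)$. These transitions of $\calS'$ are all distinct, and $2W\nu^2=\Omega(n^2/\log^3n)$.
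\end{proof}

\section{Concluding remarks}
\label{sec-conclusion}

We have determined, up to a factor $(d\log n)^{O(1)}$, the worst-case number of transitions of a minimal FTS of given delay for $\tau$-free products with $d$ actions and out-degree~$d$, together with the trade-off against the number of states. For fixed $d$, all $n$-state products fit in one $\tau$-free FTS with $n^{1+o(1)}$ transitions. For fixed $d$ and $h$, an overhead of $2^{\Theta(\sqrt{\log n})}$ is unavoidable, even if only traces are preserved.

Three questions remain. First, the error factor hides the main term when $h$ is close to $\log n$, and it leaves the exponent undetermined when $d$ is a fixed power of $n$. Sharper estimates are needed there. Second, we have not counted the length of feature expressions. The lower bound holds however long they are, but Corollary~\ref{cor-algorithm} only guarantees circuits of polynomial size. We therefore make no claim about the running time of a model checker on the reduced FTS, and it would be useful to know what is possible with short formulas or small decision diagrams. Third, our bounds concern the worst case. It is open how closely the optimum for a given $\tau$-free FTS can be approximated in polynomial time.

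\end{document}
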